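# Optimization under Ordinal Scales: How Much of the Ordering is Needed?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the optimal solutions of a problem depend only on the ordering of $n$ weights, one can sort the weights and then optimize. We ask how many of these comparisons are needed. Suppose that the feasible set is finite, that the penalty is a sum of continuous terms with one term for each weight, and that optimality is meaningful on an ordinal scale for all distinct positive weights. If $N$ different answers are required, then at least $\log_2N$ comparisons are necessary. We prove that, for every $0<\varepsilon\le1$, a deterministic algorithm finds an optimal solution with $(1+\varepsilon)\log_2N+O(\varepsilon^{-2}n\log^*n)$ comparisons. In particular, $O(n\log^*n)$ comparisons find an optimal basis of any matroid on $n$ elements, or the maxima of any $n$ subsets of $n$ weights. Only comparisons are counted, not running time.

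**Keywords**: Optimization, Measurement Theory, Greedy Algorithms, Decision Trees

# 1 Introduction

Data on an ordinal scale are often collected one comparison at a time, and collecting them can be the expensive part of solving a problem. The greedy algorithm ignores this cost. It starts by ordering all $n$ weights, which takes about $n\log n$ comparisons. (Logarithms are to base 2.) For scheduling jobs on one machine so as to minimize the average completion time, nothing less will do, since the optimal schedule reveals the whole ordering. An optimal basis of a matroid, however, is described by only $n$ bits. In this paper we show that the amount of information in the answer nearly determines the cost of finding it.

In measurement theory a statement is **meaningful** if its truth does not depend on which admissible scale is used. For an **ordinal scale** all increasing transformations are admissible. Roberts [14] studied the meaningfulness of optimality. Pekeč [12] proved that, for a wide class of penalty functions, every optimal solution which is meaningful on an ordinal scale is greedy. He also proposed that knowledge of the scale type alone could lead to efficient algorithms. We prove a general result of this kind. Suppose that the feasible set is finite, the penalty is separable and continuous, and optimality is ordinally meaningful for all distinct positive weights. If $N$ is the number of answers required and $D$ is the deterministic worst-case number of comparisons, then for $0<\varepsilon\le 1$
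$$\log N\;\le\;D\;\le\;(1+\varepsilon)\log N+O(\varepsilon^{-2}\,n\log^*n). \tag{1}$$
Here $\log^*n$ is the least number $k\ge1$ of logarithms which brings $n$ to at most 1. The bound covers linear optimization over the base polytope of every submodular function. An additive term of order $n$ cannot be avoided, since finding the largest weight has $N=n$ and $D=n-1$.

Bounds of this type are known for particular problems. Fredman [5] identifies one of $N$ given orderings with $\log N+2n$ comparisons. This does not give (1), because in our setting all $n!$ orderings are possible inputs. Multiple selection [9] and the production of a partial order [2] can be done at nearly the information bound.

The set maxima problem of Graham, Yao, and Yao [8] asks for the largest weight in each of $n$ given sets. Goddard, Kenyon, King, and Schulman [7] solve it with $O(n)$ expected comparisons. The recent preprint [15] gives $O(n\log\log n)$ deterministically, and (1) improves this to $O(n\log^*n)$. The same bound follows for an optimal basis of an arbitrary matroid, where we have found no deterministic $o(n\log n)$ bound in the literature. For spanning trees, better bounds are known [3, 10].

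Section 2 formulates the problem. In Section 3 we prove (1), derive its consequences, and show that it can fail without separability.

# 2 Formulation of the Problem

Let $E=\{1,\dots,n\}$, and let $F$ be a finite nonempty set of **feasible solutions** $\mathbf x=(x_1,\dots,x_n)$. For $\mathbf w\in\mathbf R_+^n$ we consider
$$\min_{\mathbf x\in F}P(\mathbf x;\mathbf w). \tag{2}$$
The penalty $P$ is **separable** if $P(\mathbf x;\mathbf w)=\sum_i g_i(x_i,w_i)$, where each $g_i$ is continuous in $w_i$.

Problem (2) is **ordinal** if, for every $\mathbf w$ with distinct positive coordinates, every optimal solution remains optimal when a strictly increasing map $\mathbf R_+\to\mathbf R_+$ is applied to all the weights.

The **ordering** $\pi$ of $\mathbf w$ lists $E$ by decreasing weight, with ties resolved by index. A **comparison** tells which of two elements comes first in $\pi$. An algorithm knows $F$ and $P$, learns about $\mathbf w$ only through comparisons, and must output an optimal solution. All other computation is free.

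Let $D$ be the least worst-case number of comparisons of a deterministic algorithm. Let $N$ be the least size of a subset of $F$ which contains an optimal solution for every $\mathbf w$. Clearly $D\ge\log N$.

**Example:** Let $F$ consist of the incidence vectors of the bases of a matroid, or of the integer bases of an integer polymatroid, and let $P=\mathbf w^T\mathbf x$. The problem is ordinal by the greedy theorem of Edmonds [4].

**Example:** Let $S_1,\dots,S_k$ be nonempty subsets of $E$. A solution chooses one element from each set, and $x_i$ lists the sets from which $i$ is chosen. With $g_i(x_i,w_i)=-|x_i|w_i$ we get the set maxima problem, which is ordinal.

We write $\mathbf v(A)=\sum_{i\in A}v_i$. A set function $f$ with $f(\emptyset)=0$ is **supermodular** if $f(A\cup B)+f(A\cap B)\ge f(A)+f(B)$ for all $A,B$. Its **greedy vector** $\mathbf v^\pi$ is defined by $\mathbf v^\pi(A)=f(A)$ for all initial segments $A$ of $\pi$.

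In a digraph, paths, neighbors and components are understood without regard to the directions of the arcs.

# 3 Optimization

We first show that meaningfulness forces a combinatorial structure on the problem.

**Proposition 1** *Suppose that (2) is ordinal and $P$ is separable. Then there is a supermodular function $f$ on the subsets of $E$ with exactly $N$ greedy vectors, such that $\mathbf v^\pi$ determines a solution which is optimal for all $\mathbf w$ with ordering $\pi$. Moreover, $\mathbf v^\pi(A)\ge f(A)$ for all $\pi$ and $A$.*

**Proof:** For each $\pi$, some $\mathbf x^\pi$ is optimal on the whole open cone of distinct positive weights with ordering $\pi$. By continuity it is optimal on the closure of this cone. In particular, all $\mathbf x^\pi$ have the same penalty at $\mathbf 0$.

Call two solutions equivalent if their penalties agree for all $\mathbf w$. Define the vector $\mathbf y^t(\mathbf x)$ by $y^t_i(\mathbf x)=g_i(x_i,t)-g_i(x_i,0)$. Two of the solutions $\mathbf x^\pi$ are equivalent exactly when their vectors $\mathbf y^t$ agree for all $t$. Choose finitely many values of $t$ which distinguish all inequivalent pairs, and let $\mathbf y$ be the sum of the corresponding $\mathbf y^t$. Put
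$$f(A)=\min_\tau\ \mathbf y(\mathbf x^\tau)(A),$$
where $\tau$ ranges over all orderings.

Let $A$ be an initial segment of $\pi$. Using the weights equal to $t$ on $A$ and to $0$ elsewhere, we see that $\tau=\pi$ minimizes every $\mathbf y^t(\mathbf x^\tau)(A)$. Hence $\mathbf v^\pi=\mathbf y(\mathbf x^\pi)$, and the last assertion follows. If $\pi$ has $A\cap B$ and $A\cup B$ as initial segments, then
$$f(A\cap B)+f(A\cup B)=\mathbf v^\pi(A)+\mathbf v^\pi(B)\ge f(A)+f(B).$$
If $\mathbf v^\tau=\mathbf v^\pi$, then $\tau$ also minimizes each chosen summand on every initial segment of $\pi$. So $\mathbf v^\tau=\mathbf v^\pi$ if and only if $\mathbf x^\tau$ and $\mathbf x^\pi$ are equivalent. Thus $\mathbf v^\pi$ determines an optimal solution, and there are at least $N$ greedy vectors.

Conversely, let $\mathbf x$ be optimal at a point of the open cone of $\pi$. Then it is optimal on the whole cone, so $P(\mathbf x;\cdot)-P(\mathbf x^\pi;\cdot)$ vanishes there. Each of the $n$ terms of this difference is therefore locally constant on $(0,\infty)$, and hence constant on $\mathbf R_+$. So $\mathbf x$ is equivalent to $\mathbf x^\pi$, and there are at most $N$ greedy vectors. ∎

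From now on the task is to find $\mathbf v=\mathbf v^\pi$. A set $A$ is **tight** if $\mathbf v(A)=f(A)$. Let $G=G_{\mathbf v}$ have an arc $i\to j$ whenever $i\ne j$ and every tight set containing $j$ contains $i$. This is the partial order of Bixby, Cunningham, and Topkis [1]. Initial segments of $\pi$ are tight, so all arcs go forward in $\pi$.

For disjoint sets $T,X,Y$, put
$$\Delta(X,Y\mid T)=f(T\cup X\cup Y)+f(T)-f(T\cup X)-f(T\cup Y).$$
By supermodularity, $\Delta$ is nonnegative and nondecreasing in $X$ and in $Y$. A set $K\subseteq U$ **splits $U$ over $T$** if $\Delta(K,U\setminus K\mid T)=0$. Testing this takes no comparisons. The following facts are standard.

**Lemma 2**

1. *Tight sets are closed under union and intersection. A set is tight if and only if no arc enters it.*
2. *Let $f_T(V)=f(T\cup V)-f(T)$. If $K$ splits $U$ over $T$, then $f_T(V)=f_T(V\cap K)+f_T(V\setminus K)$ for all $V\subseteq U$. The sets which split $U$ over $T$ are closed under intersection.*
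3. *If $T$ and $T\cup U$ are tight, then $K$ splits $U$ over $T$ if and only if $K$ is a union of components of $G[U]$.*

**Proof:** The closure property in 1 follows from $\mathbf v\ge f$ and supermodularity. A set which no arc enters is the union of the smallest tight sets containing its elements, and the converse is immediate.

The identity in 2 follows from the monotonicity of $\Delta$. If $K$ and $K'$ both split $U$, it shows that $f_T$ is additive across the four parts into which they cut $U$. Hence $K\cap K'$ splits $U$.

In 3 we have $f_T(U)=\mathbf v(K)+\mathbf v(U\setminus K)\ge f_T(K)+f_T(U\setminus K)$. Equality holds exactly when $T\cup K$ and $T\cup(U\setminus K)$ are both tight. Now apply 1. ∎

The algorithm will keep a chain of tight sets and refine it until the differences between consecutive sets have bounded size. We cannot afford to learn even the approximate rank of every element. Instead we look for an interval around each element in which its exact position hardly matters. The next two lemmas show that, given $\mathbf v$, such intervals can be described with a constant number of bits per element.

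Part 1 of Lemma 3 is Fredman's bound for set maxima (see [8]). Part 2 is a volume argument of the kind used for root polytopes (compare [6]).

**Lemma 3**

1. *Fix $k$ nonempty subsets of an $m$-element set. As the ordering varies, the list of their first elements takes at most $\binom{m+k-1}{k}\le2^{m+k}$ values.*
2. *Fix a digraph on $m$ vertices and $d\in\mathbf R^m$. At most $4^m$ vectors $\sigma\le d$ have both of the following properties: $\sigma_i\le\sigma_j$ for all arcs $i\to j$, and every vertex is joined, by a path on which $\sigma$ is constant, to some $i$ with $\sigma_i=d_i$.*

**Proof:** For distinct weights, the list of first elements is the unique choice of largest total weight. Among the lists which occur, it is therefore determined by the number of times it contains each element. This gives 1.

In 2, each $\sigma$ is a vertex of the polyhedron defined by the given inequalities. Choose $m$ independent outer normals of constraints active at $\sigma$. They are integer vectors of $\ell_1$-norm at most 2. Together with $\mathbf 0$ they span a simplex of volume at least $1/m!$ inside the normal cone at $\sigma$. The simplices for different $\sigma$ have disjoint interiors, and all lie in an $\ell_1$-ball of volume $4^m/m!$. ∎

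Suppose that each vertex $i$ of a digraph has a **range** $R_i$, which is an interval in $\{0,\dots,k\}$, and a **label** $u_i\in R_i$. Intervals $W_j\ni u_j$, one for each vertex, are **windows** for $u$ if the following holds:

> $W_j\subseteq R_i$ whenever $i$ lies in the component of $j$ in the subgraph induced by the vertices with labels in $W_j$.

**Lemma 4** *Fix a digraph on $m$ vertices and its ranges. There is a family of at most $2^{16m}$ systems of intervals with the following property. If all arcs go forward in an ordering $\pi$, and the labels $u_i\in R_i$ are nondecreasing along $\pi$, then some member of the family is a system of windows for $u$.*

**Proof:** We use induction on $m$, the case $m=0$ being trivial. We construct windows from $\pi$ and $u$, and count the possible results.

Let $j^+$ be the first out-neighbor of $j$, if there is one. By Lemma 3 there are at most $4^m$ possibilities for this map. The arcs $j\to j^+$ form a forest. Color the forest with two colors by a fixed rule, and let $I$ be a color class with $|I|\ge m/2$.

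For $j\in I$, replace every arc $j\to i$ with $i\ne j^+$ by $j^+\to i$. Now no arc joins two vertices of $I$. For $j\in I$, let $j^-$ be its last in-neighbor in the new digraph, if there is one. Again there are at most $4^m$ possibilities. Replace every arc $i\to j$ with $i\ne j^-$ by $i\to j^-$, and add $j^-\to j^+$ when both vertices exist.

All arcs still go forward. Each removed arc has been replaced by a path of two arcs whose middle label lies between its end labels. Hence windows for the new digraph are also windows for the old one. In the new digraph, $j\in I$ has no neighbors except $j^-$ and $j^+$, and these are adjacent.

For each $j\in I$ and each neighbor $i$ of $j$, shrink the range of $i$ as follows. If $u_i\in R_j$, intersect it with $R_j$. Otherwise intersect it with the labels below $R_j$ when $i=j^-$, and with those above $R_j$ when $i=j^+$. There are at most $4^m$ possibilities. Afterwards the range of each neighbor of $j$ is either contained in $R_j$ or disjoint from it.

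Delete $I$, and obtain windows for the remaining vertices by induction. They remain valid when $I$ is restored. Indeed, a path between vertices outside $I$ can bypass $I$. If a path from $h\notin I$ with labels in $W_h$ ends at $j\in I$, then $W_h$ lies in the shrunken range of a neighbor of $j$. Since $u_j\in W_h$, that range meets $R_j$, and so $W_h\subseteq R_j$.

Finally, let $j\in I$. If $u_j$ lies in the window of a neighbor, give $j$ that window. This is valid because the two vertices then have the same component. Otherwise let $W_j$ consist of the labels in $R_j$ above $W_{j^-}$ and below $W_{j^+}$, omitting the condition for a missing neighbor. Then $j$ is alone in its component. This step has at most $3^m$ outcomes.

Altogether there are at most $(4\cdot4\cdot4\cdot3)^m\,2^{8m}\le2^{16m}$ results. ∎

We use these bounds through weighted searches, in the manner of Fredman [5], and through multiplicative weights, as in [11].

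**Lemma 5** *Suppose that each of several objects, of total weight $\omega>0$, names at most two points of an interval of integers. For every integer $q\ge1$, the interval can be cut into at most $2^{q+2}$ subintervals, each of which is a single point or has its points named by objects of total weight at most $2^{-q}\omega$.*

**Proof:** The load of a point is the weight of the objects naming it, so the total load is at most $2\omega$. Going from left to right, start a subinterval with one point and extend it as long as its load is at most $2^{-q}\omega$. Any two consecutive subintervals have combined load greater than $2^{-q}\omega$. ∎

A **$q$-search** is a binary search for the subinterval containing an unknown point. It takes at most $q+2$ threshold tests. For the rest of the proof, fix an integer $q\ge70$ and put
$$\kappa=\frac{q+2}{q-1}.$$

An ordering is **possible** if it agrees with all answers received so far, and a greedy vector is possible if it comes from such an ordering. A **block** is a set $Z$, together with a known set $B_0$ disjoint from it, such that $B_0$ and $B_0\cup Z$ are tight for all possible vectors. While working in a block, we replace $f$ by $f_{B_0}$ and restrict $\pi$ and $G$ to $Z$. A subset $A$ of $Z$ is then called tight if $B_0\cup A$ is tight. Lemma 2 continues to hold.

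A **chain** is a list $c_1,\dots,c_r$ of elements in the order given by $\pi$. It defines labels: $c_i$ has label $2i-1$, and any other element has label $2g$ if it lies in **gap** $g$, that is, after exactly $g$ chain elements. For a known chain, testing whether a label is at most $t$ takes at most one comparison.

In the next two lemmas, $p$ is any positive weight function on the possible greedy vectors. The sets of possible vectors before and after the procedure are denoted by $\mathcal V$ and $\mathcal V'$.

**Lemma 6** *Let $Z$ be a block of $m$ elements, and let $u$ be the labels given by a known chain. Given labels $d$ for which $u\le d$ is known, one can find labels $\sigma$ with $u\le\sigma\le d$ such that all the sets $\{j:\sigma_j\le t\}$ are tight. The number of comparisons is at most*
$$\kappa\left(\log\frac{p(\mathcal V)}{p(\mathcal V')}+(q+18)m\right).$$
*The same holds if $d\le u$ is known and we require $d\le\sigma\le u$.*

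**Proof:** The second statement follows from the first by reversing the ordering and the labels, and replacing $f(A)$ by $f(Z\setminus A)-f(Z)$ and $\mathbf v$ by $-\mathbf v$. This replaces the tight sets by their complements. We prove the first statement.

Let $L_t=\{j:u_j\le t\}$, which is tight, and let $T_{-1}=\emptyset$. For $t=0,1,\dots$, let $C_t$ be the union of those components of $G[L_t\setminus T_{t-1}]$ which contain some $j$ with $d_j=t$. Put $T_t=T_{t-1}\cup C_t$, and put $\sigma_j=t$ for $j\in C_t$. Every $T_t$ is tight and $u\le\sigma\le d$. We will find this $\sigma$.

Let $\alpha_i$ be the largest $\sigma_h$ over the neighbors $h$ of $i$ with $\sigma_h<\sigma_i$, or $-1$ if there is no such neighbor. Then $u_i>\alpha_i$, since otherwise $i$ would belong to $C_{\alpha_i}$. Apply Lemma 4 to $G$ with the ranges $R_i=(\alpha_i,\sigma_i]$. This assigns to each possible ordering a **hypothesis** $(\mathbf v,\sigma,W)$, where $W$ is a system of windows for $u$. By Lemmas 3 and 4, each $\mathbf v$ occurs in at most $2^{18m}$ hypotheses. A hypothesis is **live** as long as it comes from a possible ordering.

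The algorithm keeps an interval $[e_j,l_j]$ known to contain $u_j$, initially $[0,d_j]$. An element $j$ is **finished** for a hypothesis if $[e_j,l_j]\subseteq W_j$. A live hypothesis with $k$ unfinished elements has weight $p(\mathbf v)2^{qk}$. When $T=T_{t-1}$ is known, we find $C_t$ as follows.

**Sweep Algorithm (stage $t$):**

1. Let $A=\{j\notin T:l_j\le t\}$ and $S=\{j\notin T:e_j\le t<l_j\}$. Let $C$ be the smallest set which splits $A$ over $T$ and contains all $j\in A$ with $d_j=t$.
2. For $V\subseteq S$ put $\gamma(V)=\Delta(C,(A\setminus C)\cup V\mid T)$. If $\gamma(S)=0$, output $C$ and STOP.
3. Start with $Y=S$. Examine the elements $i\in S$ in order of nonincreasing $e_i$, deleting $i$ from $Y$ whenever this leaves $\gamma(Y)$ positive.
4. Choose $j\in Y$ with the largest $l_j$. Let each live hypothesis name the endpoints of $W_j$ which lie in $[e_j,l_j]$. Make a $q$-search for $u_j$, replace $[e_j,l_j]$ by the subinterval found, and go to Step 1.

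We have $A\subseteq L_t\setminus T\subseteq A\cup S$, and $A$ contains every $j\notin T$ with $d_j=t$. By Lemma 2, $C_t\cap A$ splits $A$ over $T$, so $C\subseteq C_t$. If $\gamma(S)=0$, then $C$ splits $L_t\setminus T$ over $T$, and hence $C=C_t$. Thus the output is correct.

The function $\gamma$ is nondecreasing and $\gamma(\emptyset)=0$. So in Step 4 the set $Y$ is nonempty. Since $j$ was not deleted,
$$\gamma(Y)>0,\qquad \gamma\big((Y\setminus\{j\})\cup\{i\in S:e_i<e_j\}\big)=0. \tag{3}$$

*We claim that $j$ is unfinished for every live hypothesis.* Suppose not, and fix a possible ordering whose hypothesis has $W_j=[a,b]\supseteq[e_j,l_j]$. Then $a\le t<b$. Let $K$ be the component of $j$ among the elements with labels in $[a,b]$. By the definition of windows, every $i\in K$ has $\alpha_i<a$ and $\sigma_i\ge b$. Therefore $K$ avoids $T\cup C_t$ and has no neighbor in $C_t$. Put
$$B=(T\cup L_{a-1})\setminus C_t,\qquad B'=T\cup L_b.$$
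The set $B'$ is tight. So is $B$, being the intersection of the tight sets $T\cup L_{a-1}$ and $(T\cup L_t)\setminus C_t$. Every element of $B'\setminus B$ lies in $C_t$ or has its label in $[a,b]$. Hence $K$ is a component of $G[B'\setminus B]$, and it splits $B'\setminus B$ over $B$.

Let $V=(Y\setminus\{j\})\cup(B\cap S)$. Every $i\in B\cap S$ has $e_i\le u_i<a\le e_j$, so (3) gives
$$\gamma(V)=0<\gamma(V\cup\{j\}).$$
The set $H=T\cup(A\setminus C)\cup V$ contains $B$. Also $H\cup C\cup\{j\}\subseteq B'$, because $l_i\le l_j\le b$ for all $i\in Y$. By the definition of $\gamma$,
$$\gamma(V\cup\{j\})-\gamma(V)=\big[f(H\cup C\cup\{j\})-f(H\cup C)\big]-\big[f(H\cup\{j\})-f(H)\big].$$
By Lemma 2, the change in $f$ on adding $j$ to a set between $B$ and $B'$ depends only on the intersection of that set with $K$. Since $C\cap K=\emptyset$, the two brackets are equal. This contradiction proves the claim.

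Let $\omega$ be the total weight before a search, and let $J$ be the subinterval found. For a hypothesis which stays live, $J$ meets $W_j$. If $J$ is a single point, or contains neither endpoint of $W_j$, then $j$ becomes finished and the weight of the hypothesis is divided by $2^q$. The other surviving hypotheses weigh at most $2^{-q}\omega$ in total. So each search takes at most $q+2$ comparisons and divides the total weight by at least $2^{q-1}$. The total weight starts at no more than $2^{(q+18)m}p(\mathcal V)$ and ends at no less than $p(\mathcal V')$. ∎

We now combine two sweeps with a preliminary pass which supplies their bounds $d$. Put $s(m)=6\log^2m$ and $m_0=2^{11}$.

**Lemma 7** *A block $Z$ of $m>m_0$ elements can be partitioned into consecutive blocks with at most*
$$\kappa\log\frac{p(\mathcal V)}{p(\mathcal V')}+\kappa q^2h-m \tag{4}$$
*comparisons, where $h$ is the number of elements in the resulting blocks of size at most $s(m)$.*

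**Proof:** Let $r=\lfloor m/\log m\rfloor$, and consider a possible ordering $\pi$. The subgraphs of $G$ induced by intervals of $\pi$ have at most $m^3$ components altogether. A random set of $r$ elements misses a given set of size greater than $s(m)$ with probability at most $e^{-rs(m)/m}<m^{-3}$. So there is a chain of $r$ elements, called **anchors**, which meets all such components of size greater than $s(m)$.

Let $z$ be the labels given by the anchors. Give the $i$th anchor the range $\{2i-1\}$ and every other element the range $\{0,\dots,2r\}$. Take windows $W$ for $z$ from Lemma 4, and let $K_j$ be the component of $j$ in $G[\{i:z_i\in W_j\}]$. If $K_j$ contains an anchor, then $W_j$ consists of the label of that anchor, and $K_j=\{j\}$. Thus in every case
$$|K_j|\le s(m). \tag{5}$$

The algorithm does not know the anchors. It builds its own chain, guided by **experts**. An expert consists of:

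- a vector $\mathbf v\in\mathcal V$;
- a list of $r$ proposed anchors;
- a system $W$ from the family of Lemma 4 for this vector and list;
- an instruction for every element, which is "left", "right", or a number in $\{0,\dots,2r\}$, with at most $2r+1$ instructions being numbers.

For each $\mathbf v$ the number of experts is at most
$$m^r\cdot2^{16m}\cdot3^m(2r+1)^{2r+1}\le2^m\cdot2^{16m}\cdot2^{5m}=2^{22m}.$$
Each of them starts with weight $p(\mathbf v)$.

When an element enters the algorithm's chain, each expert makes a claim about its label $z$. The claim is the number in the instruction, or a copy of the claim for the left or right neighbor in the chain (0 if that neighbor is missing). For an element $j$ with $W_j=[a,b]$, the expert names two gaps of the current chain. The index of the first is the number of claims less than $a$. The index of the second is the number of claims at most $b$.

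**Refinement Algorithm:**

1. Start with an empty chain. For each $j\in Z$ in turn, make a $q^2$-search for the gap of $j$, using the gaps named by the experts.
   - If the subinterval found is a single gap, insert $j$ into the chain.
   - Otherwise record the chain elements bounding this subinterval, and multiply by $2^{q^2}$ the weight of every expert which named a gap in it.
2. Let $u$ be the labels given by the final chain. If $j$ is in the chain, put $d^-_j=d^+_j=u_j$. Otherwise let $[d_j^-,d_j^+]$ consist of the labels strictly between those of its recorded bounds. A missing bound imposes no condition.
3. Let $p'(\mathbf v)$ be the total weight of the experts with vector $\mathbf v$. Apply Lemma 6 twice with the weights $p'$, obtaining $\rho$ and $\sigma$ with $d^-\le\rho\le u\le\sigma\le d^+$.
4. Partition $Z$ into classes by the pairs $(\sigma_j,\rho_j)$, taken in lexicographic order. Split each class into its components in $G$, taken in any order.

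In Step 4, the union of any initial run of classes is tight, since it is obtained from tight sets by unions and intersections. By Lemma 2 the components are determined without comparisons, and they form consecutive blocks.

Fix an ordering $\pi$ which is still possible at the end. Some expert has the vector, anchors and windows chosen above for $\pi$, and makes only correct claims. Indeed, when an element is inserted, either a neighbor in the chain has the same label $z$, or no element of the chain has that label. The latter happens at most $2r+1$ times.

Let $j$ lie in a new block of size greater than $s(m)$. We show that the weight of this expert was multiplied when $j$ was processed. Every $i$ in the block of $j$ satisfies
$$d_j^-\le\rho_j=\rho_i\le u_i\le\sigma_i=\sigma_j\le d_j^+.$$
So $j$ was not inserted into the chain, and its whole block lies between its recorded bounds. The gap of $j$ lay weakly between the two gaps named by the expert. If the subinterval found had contained neither of them, then both recorded bounds would exist and have their labels $z$ in $W_j$. The block of $j$ is connected, so it would lie in $K_j$, contrary to (5).

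It follows that $p'(\mathcal V')\ge2^{q^2(m-h)}p(\mathcal V')$. On the other hand, each search in Step 1 at most doubles the total weight of the experts, so $p'(\mathcal V)\le2^{23m}p(\mathcal V)$.

Step 1 takes at most $(q^2+2)m$ comparisons, and the logarithms in the two applications of Lemma 6 telescope. The total is therefore at most
$$(q^2+2)m+\kappa\left(\log\frac{p(\mathcal V)}{p(\mathcal V')}+23m-q^2(m-h)+2(q+18)m\right).$$
This is at most (4) provided that $\kappa(q^2-2q-59)\ge q^2+3$. The last inequality is equivalent to $q^2-66q-115\ge0$, which holds for $q\ge70$. ∎

The main result follows by repeating this refinement.

**Theorem 8** *There is an absolute constant $c$ with the following property. Suppose that (2) is ordinal, $P$ is separable, and $0<\varepsilon\le1$. Let $p$ be a positive probability distribution on the $N$ greedy vectors. Then a deterministic algorithm finds an optimal solution, for every $\mathbf w$ with ordering $\pi$, using at most*
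$$(1+\varepsilon)\log\frac1{p(\mathbf v^\pi)}+c\,\varepsilon^{-2}n\log^*n$$
*comparisons. In particular, (1) holds.*

**Proof:** Take $q=\max(70,\lceil3/\varepsilon\rceil+1)$, so that $\kappa\le1+\varepsilon$. Start with the single block $E$, and apply Lemma 7 as long as some block has more than $m_0$ elements. The quantity (4) is nonnegative, so each application either eliminates a possible vector or has $h>0$. Hence the process stops.

The logarithms in (4) telescope, and their sum is at most $\log(1/p(\mathbf v^\pi))$. Each time an element is counted in $h$, the size $m$ of its block drops to at most $6\log^2m$. This happens $O(\log^*n)$ times for each element. So the terms $\kappa q^2h$ add up to $O(\varepsilon^{-2}n\log^*n)$.

Finally, sort each block by binary insertion, using at most $11n$ comparisons in all. Concatenate the sorted blocks to get an ordering $\tau$. An initial segment of $\tau$ consists of some initial blocks and the intersection of the next block with an initial segment of $\pi$. By Lemma 2 it is tight for $\mathbf v^\pi$. Thus $\mathbf v^\tau=\mathbf v^\pi$, and Proposition 1 gives an optimal solution. The uniform distribution $p$ gives (1). ∎

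The theorem tells us when the sorting step of the greedy algorithm is justified.

**Corollary 9** *For a sequence of ordinal problems with separable penalties, as $n\to\infty$:*

1. *$D=(1+o(1))\log N$ whenever $\log N/(n\log^*n)\to\infty$;*
2. *$D=(1-o(1))\,n\log n$ if and only if $\log N=(1-o(1))\,n\log n$;*
3. *$D=O(n\log^*n)$ whenever $F\subseteq\{0,1\}^n$.*

*In particular, an optimal basis of any matroid on $n$ elements can be found deterministically with $O(n\log^*n)$ comparisons.*

**Proof:** For 1 and 2, let $\varepsilon$ tend to zero slowly in (1), and note that $N\le n!$. For 3, take $\varepsilon=1$ and use $N\le2^n$. ∎

**Corollary 10** *For $0<\varepsilon\le1$, each of the following can be found deterministically with $(1+\varepsilon)\log\binom{n+k-1}{k}+O(\varepsilon^{-2}n\log^*n)$ comparisons:*

1. *a minimum weight base of an integer polymatroid of rank $k$ on $n$ elements;*
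2. *the maxima of $k$ given nonempty subsets of $n$ weights.*

*Moreover, $O(n\log^*n)$ comparisons decide whether $n$ distinct weights agree with a given partial order.*

**Proof:** In 1, a solution is a nonnegative integer vector with sum $k$. In 2, use Lemma 3. To verify a partial order, find for every $j$ the largest of the weights which are required to be smaller than $w_j$, and compare it with $w_j$. ∎

Meaningfulness alone does not imply (1). Some condition on $P$ is needed:

**Example:** Let $F$ consist of two solutions, with $x_1=1$ and $x_1=-1$, and let $P(\mathbf x;\mathbf w)=x_1\prod_{i<j}(w_i-w_j)$. The problem is ordinal, $P$ is continuous, and $N=2$ for $n\ge2$. The optimal solution gives the sign of $\pi$. A partial order which is not total has two linear extensions differing by a transposition. So every algorithm must sort, and $D\ge\log n!$.

# 4 Closing Remarks

Theorem 8 makes no structural assumption on the finite set of feasible solutions. As in [12], the structure comes from the requirement that optimality be meaningful. Our hypothesis is stronger than the one used there in one important respect: we require meaningfulness for all orderings of the weights, and not only for a given one.

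We have not shown that the factor $\log^*n$ is necessary. It arises because an element may pass through that many block sizes, paying a constant at each. Removing it would give, as one special case, a linear number of comparisons for minimum spanning trees, and hence a deterministic linear time algorithm by the theorem of Pettie and Ramachandran [13].

Finally, the algorithm keeps exponentially many experts and uses complete knowledge of the problem. The result therefore concerns the amount of ordinal data which must be collected. It gives no polynomial bound on the time needed to choose the comparisons.
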